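\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\bar{\mathcal{R}}_T}
\newcommand{\Val}{\mathcal{V}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Stochastic Convex Bandit with Personal Risk Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patients in a trial, like clients of a fund, face the same uncertainty without sharing one attitude towards it. We consider the risk-averse stochastic convex bandit of Cardoso and Xu when each round brings its own risk measure and is judged against the best action for that measure. For mixtures of $k$ Conditional Values at Risk with levels at least $\alpha_0>0$, we show that the minimax average regret in dimension $d$ is $T^{-2/(4+\min\{d,2k-1\})}$, up to a logarithmic factor. A varying risk level alone therefore gives $T^{-2/5}$ in every dimension. For all law invariant coherent risk measures built from these levels the rate is $T^{-2/(d+4)}$. When $d$ lies between $8\ln T$ and a small power of $T$, the latter rate becomes $\Theta(\ln(1/\alpha_0)/\ln^2T)$, although each individual risk measure can be learned at a polynomial rate.
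\end{abstract}

\section{Introduction}
This paper concerns risk-averse online optimization on behalf of many different people. In the model of Cardoso and Xu \cite{cx}, a player repeatedly picks a point $x_t$ in a convex set $X\subset\R^d$ and observes one number, the value at $x_t$ of a fresh copy of a random convex function $F$. Actions are ranked by a risk measure $\rho$, which is a Conditional Value at Risk ($CVaR$) or a mixture of $CVaR$'s. They show that the average risk of the actions played approaches the optimal risk at the rate $T^{-1/2}$, up to logarithms and a polynomial in $d$. A single $\rho$ is used throughout. We ask what happens when round $t$ comes with its own risk measure $\rho_t$, announced before the action is chosen, so that the quantity to control is
\begin{align}\label{eq:regret}
\Reg:=\frac1T\sum_{t=1}^T\Big(\rho_t[F](x_t)-\min_{x\in X}\rho_t[F](x)\Big).
\end{align}

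The clinical example of \cite{cx} leads directly to this question. There each round is a new patient and $x_t$ is a dose. One patient wants above all to avoid a severe reaction, while the next accepts that danger in exchange for a better average outcome. Each should get the dose that suits her, and both outcomes should inform later prescriptions. The same holds for an adviser who builds portfolios in one market for clients with different tolerances for loss.

One might expect this to cost nothing, since preferences have no effect on the distribution of the outcome. It does cost nothing with finitely many actions, where a confidence band for each loss distribution serves all risk measures at once. It also costs nothing when whole loss functions are revealed, by uniform convergence. We show that a cost appears when a continuum of actions is combined with bandit feedback, and we determine it.

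We make three contributions. First, for mixtures of $k$ $CVaR$'s we prove that the minimax regret is $T^{-2/(m+4)}$ up to a logarithmic factor, where $m=\min\{d,2k-1\}$. No smoothness, strong convexity or density is assumed. Second, we show that the infinite-dimensional class of all law invariant coherent risk measures with levels at least $\alpha_0$ has the rate $T^{-2/(d+4)}$. It is thus no harder than mixtures of $\lceil (d+1)/2\rceil$ $CVaR$'s. The proof rests on an estimation result: all $CVaR$'s of a random convex function can be predicted online at the rate of convex regression for its mean. Third, in high dimension we find the minimax regret up to universal constants. It is $\ln(1/\alpha_0)/\ln^2T$, so that accuracy $\epsilon$ needs a number of rounds exponential in $\epsilon^{-1/2}$. For affine losses, as in the portfolio example, polynomially many rounds suffice.

These results are about regret alone. Our algorithms are not computationally efficient.

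\section{Related Work}
Risk-averse bandits with finitely many arms and a fixed criterion are studied in \cite{sani,galichet,cassel}, and the convex case in \cite{cx}. The work closest to ours is by Wang, Wang and Johansson \cite{wang}, who let the $CVaR$ level $\alpha_t$ change over time and use the benchmark \eqref{eq:regret}. They also let the losses drift, which we do not. With stationary losses and many function evaluations per round, their average regret is $\tilde O((V_\alpha/T)^{1/5})$, where $V_\alpha=\sum_t|\alpha_t-\alpha_{t-1}|$. This does not vanish when successive levels are unrelated. We obtain $\tilde O(T^{-2/5})$ for every sequence of levels with one evaluation per round, and a matching lower bound.

A risk measure can also be regarded as a context. Akhavan, Lounici, Pontil and Tsybakov \cite{akhavan} show that convex bandits with Lipschitz dependence on an $m$-dimensional context have minimax rate $T^{-1/(m+2)}$. For us this gives $T^{-1/3}$ for one $CVaR$ and $T^{-1/(2k+1)}$ for mixtures, and it does not cover the full class. Discretizing $X$ gives $T^{-1/(d+2)}$. Our rates improve on both. The exponent $2/(m+4)$ appears in the work of Chen and Gallego \cite{chen} on scalar actions, under a quadratic growth assumption that need not hold here.

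Our exploration tools are borrowed. We use Lattimore's exploratory distributions \cite{lattimore}, which improve on \cite{be}, together with the reduction from decision making to online estimation \cite{fkqr} and with exploration by optimization \cite{lg,xz}. Combining the reduction with standard regression over jointly convex functions would give $T^{-2/(d+5)}$. The estimator of Section \ref{sec:est} removes the extra dimension, using the betting idea of defensive forecasting \cite{vts}. Our bound on the number of actions needed to satisfy all preferences is a form of Dudley's approximation of convex bodies \cite{dudley}, proved through Minty's parametrization \cite{minty}. Algorithm 3 builds an approximate Pareto set in the spirit of \cite{py}. The lower bounds use Assouad's method \cite{tsybakov} with the usual caps on a paraboloid. What is new in them is a random convex loss for which changing the risk measure tilts the paraboloid.

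\section{Preliminaries}
We collect here the definitions and known results on which the algorithms rely.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $[a]_+=\max\{a,0\}$. The letter $\kappa$ stands for a positive universal constant whose value may differ between occurrences, and $\kappa_d$ for one that depends only on its subscript. The notation $\tilde O$ hides logarithmic factors. Covers of function classes are in the supremum norm. Throughout, $T\ge2$ and $\alpha_0\in(0,1/2]$.

\subsection{Risk Measures}
For a random variable $Y\in[0,1]$ let $VaR_u[Y]=\inf\{y:P(Y\le y)\ge1-u\}$. Its $CVaR$ at level $\alpha$ is
\begin{align}\label{eq:cvar}
C_\alpha[Y]:=\frac1\alpha\int_0^\alpha VaR_u[Y]\,du=\min_{z\in[0,1]}\Big\{z+\frac1\alpha\E[Y-z]_+\Big\},
\end{align}
see \cite{ru}. For a probability measure $\mu$ on $[\alpha_0,1]$ put $\rho_\mu=\int C_\alpha\,\mu(d\alpha)$.

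\begin{definition}
The class $\mathcal C_k$ consists of all $\rho_\mu$ with $\mu$ supported on at most $k$ points. The class $\mathcal C_\infty$ consists of all $\sup_{\mu\in\mathcal M}\rho_\mu$, where $\mathcal M$ is a nonempty set of probability measures on $[\alpha_0,1]$.
\end{definition}

By Kusuoka's theorem \cite{kusuoka}, law invariant coherent risk measures are suprema of mixtures of $CVaR$'s. The only restriction in $\mathcal C_\infty$ is therefore the floor $\alpha_0$ on the levels. The mixtures of $C_{n/N}$ treated in \cite{cx} belong to it when $\alpha_0=1/N$. The next fact follows from coherence \cite{sdr}.

\begin{lemma}\label{lem:convex}
Let $F(x)=f(x,\xi)$, where each $f(\cdot,\xi):X\to[0,1]$ is convex and $1$-Lipschitz. For every $\rho\in\mathcal C_\infty$, the function $\rho[F](x):=\rho[F(x)]$ is convex, $1$-Lipschitz and takes values in $[0,1]$.
\end{lemma}

\subsection{Covering and Exploring Convex Functions}

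\begin{lemma}[Bronshtein \cite{bronshtein}]\label{lem:bronshtein}
Let $X$ be a convex subset of the unit ball of $\R^d$ and let $\epsilon\in(0,1]$. The convex $1$-Lipschitz functions $X\to[0,1]$ have an $\epsilon$-cover with at most $\exp(\kappa_d\epsilon^{-d/2})$ elements.
\end{lemma}

The lemma is usually stated for a cube. It applies to $X$ because each such function has a convex $1$-Lipschitz extension to $\R^d$.

Let $\mathcal H(K)$ be the set of convex $2$-Lipschitz functions $K\to[0,1]$. In the appendix we derive the following from Theorem 3 of \cite{lattimore}, by the arguments of \cite{fkqr,lg,xz}.

\begin{lemma}\label{lem:explore}
Let $K\subset\R^n$ be convex and compact with diameter at most $2n$. There are a number $\Gamma_n=\kappa n^4\ln(2nT)$ and a $\frac1T$-net $A\subset K$ with $\ln|A|\le\kappa n\ln(2nT)$ such that the following hold.
\begin{enumerate}
\item[(a)] For every $\hat h:A\to\R$ and $\gamma>0$ there is a distribution $p$ on $A$ such that, for all $h\in\mathcal H(K)$,
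\begin{align*}
\E_{a\sim p}\,h(a)-\min_Kh\le\frac1T+\frac{\Gamma_n}{4\gamma}+\gamma\,\E_{a\sim p}\big(h(a)-\hat h(a)\big)^2 .
\end{align*}
\item[(b)] Let $\Pi$ be a finite set of experts and $T'\le T$. At the start of step $t$, a hidden $h_t\in\mathcal H(K)$ and a visible recommendation $\pi_t\in A$ for each $\pi\in\Pi$ are chosen, possibly depending on the past. The player picks $a_t\in A$ and observes a variable in $[0,1]$ with conditional mean $h_t(a_t)$. There is a procedure \textsc{Experts} such that, for each fixed $\pi\in\Pi$,
\begin{align*}
\E\sum_{t=1}^{T'}\big(h_t(a_t)-h_t(\pi_t)\big)\le1+\sqrt{\Gamma_nT'\ln|\Pi|}.
\end{align*}
\end{enumerate}
\end{lemma}

\section{Problem Setup}
The player knows $T$, $\alpha_0$ and a convex compact subset $X$ of the unit ball of $\R^d$. An \emph{instance} is a random function $F(x)=f(x,\xi)$ as in Lemma \ref{lem:convex}. Neither $f$ nor the law of $\xi$ is known. In round $t$ an adversary, who sees the past, announces $\rho_t\in\mathcal C_k$ by giving its Kusuoka representation. The player then chooses $x_t\in X$ and observes $Y_t=f(x_t,\xi_t)$, where $\xi_t$ is an independent copy of $\xi$.

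Performance is measured by \eqref{eq:regret}. When all $\rho_t$ coincide, this is the pseudo-$\rho$-regret of \cite{cx}. The minimax regret is
\begin{align*}
\Val(d,k):=\sup_X\ \inf_{\text{player}}\ \sup_{\text{instance, adversary}}\E[\Reg].
\end{align*}
Our main result combines Theorems \ref{thm:alg1}, \ref{thm:alg2} and \ref{thm:lower} below.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $k\in\{1,2,\dots\}\cup\{\infty\}$ and $m=\min\{d,2k-1\}$. There are $c,C>0$, depending only on $d,k,\alpha_0$, such that for all $T\geq2$
\begin{align*}
c\,T^{-\frac2{m+4}}\le\Val(d,k)\le C\,T^{-\frac2{m+4}}\ln T .
\end{align*}
\end{theorem}

\section{An Online Estimation Result for All $CVaR$'s}\label{sec:est}
By \eqref{eq:cvar}, every risk measure of $F(x)$ is determined by the function
\begin{align*}
S(x,z):=\E[F(x)-z]_+,\qquad z\in[0,1].
\end{align*}
Our first algorithm needs predictions of $S(x_t,\cdot)$ that are accurate uniformly in $z$, however the actions are chosen.

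\begin{definition}
Let $H\ge1$ and $\tau\ge1/2$. A family of instances has \emph{complexity} $(H,\tau)$ if, for each $\epsilon\in[\frac1{2T},1]$, the functions $S(\cdot,z)$ arising from all its instances and all $z$ have an $\epsilon$-cover with at most $\exp(H\epsilon^{-\tau})$ elements.
\end{definition}

Each $S(\cdot,z)$ is convex and $1$-Lipschitz. By Lemma \ref{lem:bronshtein}, the family of all instances has complexity $(\kappa_d,d/2)$.

\begin{theorem}\label{thm:est}
For a family of complexity $(H,\tau)$ there is a forecaster which computes $\hat S_t:X\times[0,1]\to\R$ from $(x_s,Y_s)_{s<t}$ and satisfies, for every instance in the family and every adaptive choice of actions,
\begin{align*}
\E\Big[\frac1T\sum_{t=1}^T\sup_{z\in[0,1]}\big|\hat S_t(x_t,z)-S(x_t,z)\big|^2\Big]\le\kappa_\tau\Big(\frac HT\Big)^{\frac2{\tau+2}}.
\end{align*}
\end{theorem}

For general instances the bound is of order $T^{-4/(d+4)}$. This is the rate of Lipschitz convex regression in $d$ variables, although $S$ has $d+1$ variables. To obtain it we expand $S(x,\cdot)$ in tent functions. At width $2^{-j}$ there are about $2^j$ coefficients to learn, but each is observed with variance of order $4^{-j}$, so the statistical errors are summable over $j$. The approximation errors of the $2^j$ covers would still accumulate under the square loss. We prevent this with a forecaster whose guarantee disregards errors below a threshold and has no approximation term. The proof is in the appendix.

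\section{Algorithm 1}
Our first algorithm handles the whole class $\mathcal C_\infty$. It maintains one estimate of $S$ for all rounds. When a risk measure is announced, the algorithm evaluates it on the estimate and draws an action whose regret, for that measure, is controlled by the estimation error. Here $A$ is the net of Lemma \ref{lem:explore} for $K=X$.

\begin{algorithm}[tbh]
\caption{}
\begin{algorithmic}
\STATE {\bfseries Input:} $X$, $T$, $\gamma>0$
\FOR{$t=1,\dots,T$}
\STATE Receive $\rho_t=\sup_{\mu\in\mathcal M_t}\rho_\mu$ and get $\hat S_t$ from the forecaster of Theorem \ref{thm:est}
\STATE Let $\hat h_t(x):=\sup_{\mu\in\mathcal M_t}\int\min_{z\in[0,1]}\{z+\alpha^{-1}\hat S_t(x,z)\}\,\mu(d\alpha)$ for $x\in A$
\STATE Let $p_t$ be the distribution of Lemma \ref{lem:explore}(a) for $\hat h_t$ and $\gamma$
\STATE Play $x_t\sim p_t$, observe $Y_t$ and pass $(x_t,Y_t)$ to the forecaster
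\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg1}
For risk measures in $\mathcal C_\infty$ and a suitable $\gamma$, Algorithm 1 satisfies
\begin{align*}
\E[\Reg]\le\frac{\kappa_d\sqrt{\ln T}}{\alpha_0}\,T^{-\frac2{d+4}}.
\end{align*}
If every $f(\cdot,\xi)$ is known to be affine, it can be tuned so that $\E[\Reg]\le\tilde O\big(d^{9/4}\alpha_0^{-1}T^{-1/4}\big)$.
\end{theorem}

We do not claim that the exponent $1/4$ for affine losses is optimal. Its interest is that it does not depend on $d$.

\section{Algorithm 2}
For mixtures of few $CVaR$'s, estimating $S$ everywhere is wasteful. As in \cite{cx}, we add one variable for each level and work on $K=X\times[0,1]^k$, which lies in dimension $n=d+k$. For $\rho=\sum_{i=1}^k\mu_iC_{\alpha_i}$ and $(x,z)\in K$ define the vectors
\begin{align*}
\theta(\rho):=\big(\mu_i,\ \mu_i\alpha_0/\alpha_i\big)_{i\le k},\qquad v(x,z):=\big(\alpha_0z_i,\ S(x,z_i)\big)_{i\le k}
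\end{align*}
in $[0,1]^{2k}$. By \eqref{eq:cvar},
\begin{align}\label{eq:bilinear}
\alpha_0\,\rho[F](x)=\min_{z\in[0,1]^k}\ip{\theta(\rho)}{v(x,z)}.
\end{align}
The preference enters linearly, and $\theta(\rho)$ ranges over a set of dimension $2k-1$. We deduce that a menu of about $\epsilon^{-(2k-1)/2}$ points contains an $\epsilon$-optimal choice for everyone. This is the square root of the number that a grid on the preferences would use. The right menu depends on the instance, so the algorithm treats every possible menu as an expert.

Let $A$ be the net of Lemma \ref{lem:explore} for $K$. A \emph{menu} of size $M$ is a list of $M$ pairs $(a^j,\hat v^j)$ in $A\times\{0,\frac1T,\dots,1\}^{2k}$. Given $\rho$, it recommends $a^j$ for the first $j$ that minimizes $\ip{\theta(\rho)}{\hat v^j}$.

\begin{algorithm}[tbh]
\caption{}
\begin{algorithmic}
\STATE {\bfseries Input:} $X$, $T$, $k$, $M$
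\STATE Start \textsc{Experts} with $\Pi$ equal to the set of menus of size $M$
\FOR{$t=1,\dots,T$}
\STATE Receive $\rho_t=\sum_i\mu_iC_{\alpha_i}$ and give \textsc{Experts} the recommendation of each menu
\STATE Get $(x_t,z_t)$ from \textsc{Experts}, play $x_t$ and observe $Y_t$
\STATE Return $\alpha_0\sum_i\mu_i\big(z_{t,i}+\alpha_i^{-1}[Y_t-z_{t,i}]_+\big)$ to \textsc{Experts}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg2}
For risk measures in $\mathcal C_k$ with $k<\infty$ and a suitable $M$, Algorithm 2 satisfies
\begin{align*}
\E[\Reg]\le\frac{\kappa\,(k+\ln(2nT))}{\alpha_0}\Big(\frac{n^5}T\Big)^{\frac2{2k+3}},\qquad n=d+k.
\end{align*}
In particular, any sequence of $CVaR$ levels can be served with regret $\tilde O(d^2\alpha_0^{-1}T^{-2/5})$.
\end{theorem}

\section{A Matching Lower Bound}
The better of the two algorithms always has the optimal exponent.

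\begin{theorem}\label{thm:lower}
Let $m=\min\{d,2k-1\}$. There is $c>0$, depending only on $m$ and $\alpha_0$, such that $\Val(d,k)\ge cT^{-2/(m+4)}$. This holds even when the $\rho_t$ are drawn independently from a known distribution.
\end{theorem}

In the construction, the worst $\alpha_0$-fraction of outcomes depends on a hidden convex function $h$. The other outcomes are known affine functions of $x$, arranged so that minimizing $\rho_\mu[F]$ amounts to minimizing $h(x)-\ip\theta x$. The tilt $\theta$ is a vector of moments of a reweighting of $\mu$. As in Gaussian quadrature, $k$ atoms control $2k-1$ moments. The announced preferences can therefore send the player anywhere in an $m$-dimensional ball, and $h$ has to be learned separately in each small part of it. Details are in the appendix.

\section{Extension to High Dimensions}
Theorem \ref{thm:main} keeps $d$ fixed, and $T^{-2/(d+4)}$ no longer tends to zero once $d$ is of order $\ln T$. Vanishing regret is still possible there, because there are not too many essentially different ways to be risky. Call $\alpha\mapsto C_\alpha[Y]$, for $\alpha\in[\alpha_0,1]$, the \emph{profile} of $Y$. We show that profiles have an $\epsilon$-cover $\mathcal P$ with $\ln|\mathcal P|\le\kappa\sqrt{\ln(1/\alpha_0)/\epsilon}$. For each element of the cover, Algorithm 3 searches for an action whose profile lies below it. A \emph{batch} at $x$ means playing $x$ for $B$ rounds.

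\begin{algorithm}[tbh]
\caption{}
\begin{algorithmic}
\STATE {\bfseries Input:} $X$, $T$, cover $\mathcal P$, batch size $B$
\FOR{$\varphi\in\mathcal P$}
\STATE Run \textsc{Experts} on $X$ for $B$ steps, with one constant expert for each point of $A$
\STATE Answer each query $x$ by playing a batch at $x$, computing its empirical profile $\hat\chi$, and returning $\frac12+\frac12\sup_\alpha(\hat\chi(\alpha)-\varphi(\alpha))$
\STATE Let $x_\varphi$ be the average of the queries, play a batch at $x_\varphi$ and store its empirical law
\ENDFOR
\STATE In each remaining round, play the $x_\varphi$ whose stored law has the smallest value of $\rho_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:high}
Let $T^{-1/10}\le\alpha_0\le1/2$. There are universal constants $c,C>0$ such that:
\begin{enumerate}
\item[(a)] If $d\le T^{1/25}$, Algorithm 3 with suitable $\mathcal P$ and $B$ satisfies $\E[\Reg]\le C\ln(1/\alpha_0)/\ln^2T$ for risk measures in $\mathcal C_\infty$.
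\item[(b)] If $d\ge8\ln T$ and $k\ge8\ln T+3$, then $\Val(d,k)\ge c\ln(1/\alpha_0)/\ln^2T$.
\end{enumerate}
Hence $\Val(d,\infty)=\Theta(\ln(1/\alpha_0)/\ln^2T)$ for $8\ln T\le d\le T^{1/25}$.
\end{theorem}

\begin{thebibliography}{99}
\bibitem{akhavan} A.~Akhavan, K.~Lounici, M.~Pontil and A.~B. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.
\bibitem{bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17, 1976.
\bibitem{be} S.~Bubeck and R.~Eldan. Multi-scale exploration of convex functions and bandit convex optimization. In \emph{COLT}, 2016.
\bibitem{cx} A.~Rivera Cardoso and H.~Xu. Risk-averse stochastic convex bandit. In \emph{AISTATS}, 2019. arXiv:1810.00737.
\bibitem{cassel} A.~Cassel, S.~Mannor and A.~Zeevi. A general framework for bandit problems beyond cumulative objectives. arXiv:1806.01380, 2018.
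\bibitem{chen} N.~Chen and G.~Gallego. Nonparametric pricing analytics with customer covariates. \emph{Operations Research}, 69, 2021.
\bibitem{dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.
\bibitem{fan} K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.
\bibitem{fkqr} D.~J. Foster, S.~M. Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{galichet} N.~Galichet, M.~Sebag and O.~Teytaud. Exploration vs exploitation vs safety: Risk-aware multi-armed bandits. In \emph{ACML}, 2013.
\bibitem{kusuoka} S.~Kusuoka. On law invariant coherent risk measures. \emph{Advances in Mathematical Economics}, 3, 2001.
\bibitem{lattimore} T.~Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475, 2020.
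\bibitem{lg} T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. In \emph{COLT}, 2021.
\bibitem{minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29, 1962.
\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.
\bibitem{ru} R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance}, 26, 2002.
\bibitem{sani} A.~Sani, A.~Lazaric and R.~Munos. Risk-aversion in multi-armed bandits. In \emph{NIPS}, 2012.
\bibitem{sdr} A.~Shapiro, D.~Dentcheva and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming}. SIAM, 2009.
\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vts} V.~Vovk, A.~Takemura and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
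\bibitem{wang} S.~Wang, Z.~Wang and K.~H. Johansson. Risk-averse learning with varying risk levels. arXiv:2512.22986, 2025.
\bibitem{xz} Y.~Xu and A.~Zeevi. Bayesian design principles for frequentist sequential learning. In \emph{ICML}, 2023.
\end{thebibliography}

\newpage
\begin{appendices}

\section{More Preliminaries}
We state two known results and derive Lemma \ref{lem:explore} from them.

\begin{lemma}[{\cite[Theorem 3]{lattimore}}]\label{lem:lattimore}
Let $\mathcal K\subset\R^n$ be a convex body containing a unit ball, let $N$ be a positive integer, and put $\lambda=1/((N+1)\operatorname{diam}(\mathcal K)^2)$. Let $\mathcal F$ be the set of $N$-Lipschitz, $\lambda$-strongly convex functions $\mathcal K\to[0,1]$. For every $\bar h\in\mathcal F$ and every finitely supported random $h\in\mathcal F$ there is a distribution $p$ on $\mathcal K$ such that, with $a\sim p$ independent of $h$,
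\begin{align*}
\E\,\bar h(a)-\E\min_{\mathcal K}h\le\frac1N+\sqrt{\kappa n^4\ln(Nn/\lambda)\,\E\big(h(a)-\bar h(a)\big)^2}.
\end{align*}
\end{lemma}

\begin{lemma}[Minimax theorem \cite{fan}]\label{lem:minimax}
Consider a family of continuous convex functions on a compact convex set. If every finite convex combination of them has minimum at most $b$, then there is a point at which all of them are at most $b$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:explore}]
We may assume that $K$ is not a point. John's theorem, applied in the affine hull of $K$, gives an affine bijection $\psi:\mathcal K\to K$, where $\mathcal K$ lies between the centered balls of radii $1$ and $n$. Since $\psi$ maps the unit ball into $K$, it is $n$-Lipschitz. Take $N=4nT$. For $h\in\mathcal H(K)$, the function $\frac N{N+1}h\circ\psi+\frac\lambda2\|\cdot\|^2$ belongs to $\mathcal F$ and is within $1/N$ of $h\circ\psi$. This transformation shrinks differences between functions. Hence the inequality of Lemma \ref{lem:lattimore} holds on $\mathcal H(K)$, with additive term $3/N$ and with the factor $\Gamma_n$ under the root.

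Let $A$ be a maximal $\delta$-separated subset of $K$, where $2\delta+4\delta\sqrt{\Gamma_n}=1/N$. A volume comparison gives $\ln|A|\le\kappa n\ln(2nT)$. Rounding $a$ to $A$ changes the left side by at most $2\delta$ and the root by at most $4\delta\sqrt{\Gamma_n}$. Put $b=\frac1T+\frac{\Gamma_n}{4\gamma}$. By the AM--GM inequality, for every finitely supported random $h\in\mathcal H(K)$ with mean $\bar h$ there is a distribution $p$ on $A$ with
\begin{align}\label{eq:bayes}
\E\,\bar h(a)-\E\min_Kh\le b+\gamma\,\E\big(h(a)-\bar h(a)\big)^2 .
\end{align}

(a) Replacing the mean $\bar h$ by $\hat h$ can only increase the right side of \eqref{eq:bayes}. Now apply Lemma \ref{lem:minimax} to the affine functions $p\mapsto\E_{a\sim p}[h(a)-\min_Kh-\gamma(h(a)-\hat h(a))^2]$, indexed by $h\in\mathcal H(K)$.

(b) By randomized rounding we may assume that the observation is a bit $y$ with mean $h(a)$. Let $q$ be a distribution on $A$ with support $A_q$. We claim that there are a distribution $p$ on $A$ and distributions $q^+(\cdot\mid a,y)\ge q/2$ on $A_q$ such that, for all $h\in\mathcal H(K)$ and $a^*\in A_q$,
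\begin{align}\label{eq:exo}
\E_{a\sim p,\,y}\Big[h(a)-h(a^*)-\gamma\ln\frac{q^+(a^*\mid a,y)}{q(a^*)}\Big]\le b .
\end{align}
The variables $p(a)$ and $p(a)q^+(a^*\mid a,y)$ range over a compact polytope. The left side is convex in them, because $(s,s')\mapsto s\ln(s/s')$ is convex. It is continuous because the logarithm is bounded. By Lemma \ref{lem:minimax} it suffices to prove \eqref{eq:exo} on average over a finitely supported random pair $(h,a^*)$.

Take $p$ from \eqref{eq:bayes} for the random function $h_{a^*}=\E[h\mid a^*]$, and note that $\E h(a^*)\ge\E\min_Kh_{a^*}$. Let $\nu$ be the law of $a^*$, let $\nu(\cdot\mid a,y)$ be its posterior, and set $q^+=\frac12(q+\nu(\cdot\mid a,y))$. On pairs $(a,y)$ of probability zero set $q^+=q$. Concavity of the logarithm and Pinsker's inequality give
\begin{align*}
\E\ln\frac{q^+(a^*\mid a,y)}{q(a^*)}\ge\frac12\E\ln\frac{\nu(a^*\mid a,y)}{q(a^*)}=\frac{I(a^*;y\mid a)+\mathrm{KL}(\nu\|q)}2\ge\E\big(h_{a^*}(a)-\bar h(a)\big)^2 .
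\end{align*}
This proves the claim.

The procedure \textsc{Experts} starts from uniform weights $w_1$ on $\Pi$. At step $t$ it lets $q_t$ be the law of $\pi_t$ under $w_t$, takes $(p_t,q_t^+)$ from the claim, draws $a_t\sim p_t$, and sets
\begin{align*}
w_{t+1}(\pi)=w_t(\pi)\,q_t^+(\pi_t\mid a_t,y_t)/q_t(\pi_t).
\end{align*}
The weights remain positive and sum to one. For any $\pi$, the logarithms of its multipliers therefore sum to at most $\ln|\Pi|$. Summing \eqref{eq:exo} with $a^*=\pi_t$ bounds the expected regret by $1+T'\Gamma_n/(4\gamma)+\gamma\ln|\Pi|$. Optimizing $\gamma$ finishes the proof.
\end{proof}

\section{Analysis of the Forecaster}
We begin with a single regression problem. The bound below has no term that grows with $T$, although the class $\mathcal G$ need not contain the true function.

\begin{lemma}\label{lem:bet}
Let $\mathcal G$ be a finite set of functions $X\to[0,1]$ and let $\delta>0$. Suppose that $W_t\in[0,1]$ has mean $g(x_t)$ given $x_t$ and the past, and that $\|g-g^*\|_\infty\le\delta$ for some $g^*\in\mathcal G$. There are forecasts $\hat g_t:X\to[0,1]$, computed from $\mathcal G$, $\delta$ and $(x_s,W_s)_{s<t}$, such that
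\begin{align*}
\E\sum_{t=1}^T\big[\,|\hat g_t(x_t)-g(x_t)|-2\delta\,\big]_+^2\le4\ln|\mathcal G| .
\end{align*}
\end{lemma}

\begin{proof}
Let $\operatorname{st}(u)=\operatorname{sign}(u)[|u|-\delta]_+$ and let $w_1$ be uniform on $\mathcal G$. Define $\hat g_t(x)$ as the smallest $y\in[0,1]$ with
\begin{align*}
\sum_{g'\in\mathcal G}w_t(g')\operatorname{st}(g'(x)-y)=0 .
\end{align*}
A root exists because the sum is continuous in $y$, nonnegative at $0$ and nonpositive at $1$. Update
\begin{align*}
w_{t+1}(g')=w_t(g')\Big(1+\tfrac12\operatorname{st}\big(g'(x_t)-\hat g_t(x_t)\big)\big(W_t-\hat g_t(x_t)\big)\Big).
\end{align*}
The weights stay positive, and the definition of $\hat g_t$ keeps their sum equal to one. The logarithms of the multipliers of $g^*$ thus sum to at most $\ln|\mathcal G|$.

Put $s_t=\operatorname{st}(g^*(x_t)-\hat g_t(x_t))$. Since $|g-g^*|\le\delta$, we have $s_t(g(x_t)-\hat g_t(x_t))\ge s_t^2$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, the logarithm of the $t$-th multiplier of $g^*$ has conditional mean at least $s_t^2/2-s_t^2/4$. Therefore $\E\sum_ts_t^2\le4\ln|\mathcal G|$. Finally, $|s_t|\ge[|\hat g_t(x_t)-g(x_t)|-2\delta]_+$.
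\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
If $H>T$, take $\hat S_t=0$. Otherwise let $\epsilon=(H/T)^{1/(\tau+2)}\in[T^{-1/2},1]$, and let $J\ge0$ be the smallest integer with $2^{-J}\le\epsilon$.

For $j\ge1$ let $D_j$ be the set of odd multiples of $2^{-j}$ in $(0,1)$. For $\zeta\in D_j$ define the tent
\begin{align}\label{eq:tent}
\Lambda_\zeta(y):=\big[1-2^j|y-\zeta|\big]_+=2^j\big([y-\zeta+2^{-j}]_+-2[y-\zeta]_++[y-\zeta-2^{-j}]_+\big),
\end{align}
and let $g_\zeta(x)=\E\Lambda_\zeta(F(x))\in[0,1]$. Put also $D_0=\{0\}$ and $g_0(x)=S(x,0)=\E F(x)$. By \eqref{eq:tent}, $S(x,\zeta)$ lies below the average of $S(x,\zeta\pm2^{-j})$ by exactly $2^{-j-1}g_\zeta(x)$. Since $S(x,1)=0$, interpolation on successive dyadic grids gives the Faber--Schauder expansion
\begin{align}\label{eq:schauder}
S(x,z)=(1-z)g_0(x)-\sum_{j\ge1}2^{-j-1}\sum_{\zeta\in D_j}g_\zeta(x)\Lambda_\zeta(z).
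\end{align}

For $0\le j\le J$ let $\epsilon_j=\epsilon2^{-j/(2\tau)}$ and $\delta_j=2^{j+2}\epsilon_j$. Note that $\epsilon_j\ge\epsilon^2/2\ge1/(2T)$. Approximate the three terms of \eqref{eq:tent} by elements of the $\epsilon_j$-cover and clip the result to $[0,1]$. This shows that, for $\zeta\in D_j$, the function $g_\zeta$ is within $\delta_j$ of a known set of at most $\exp(3H\epsilon_j^{-\tau})$ functions. For $j=0$ the cover itself, after clipping, serves.

For each $\zeta\in D_0\cup\dots\cup D_J$ run the forecaster of Lemma \ref{lem:bet}, with $W_t=\Lambda_\zeta(Y_t)$, or $W_t=Y_t$ if $\zeta=0$. Define $\hat S_t$ by truncating \eqref{eq:schauder} at level $J$ and inserting the forecasts $\hat g_{\zeta,t}$. Let $e_{\zeta,t}=[|\hat g_{\zeta,t}(x_t)-g_\zeta(x_t)|-2\delta_j]_+$. At any $z$ at most one tent of each level is nonzero, so
\begin{align*}
\mathrm{err}_t:=\sup_z|\hat S_t(x_t,z)-S(x_t,z)|\le\epsilon+\sum_{j=0}^J2^{-j}\Big(2\delta_j+\Big(\sum_{\zeta\in D_j}e_{\zeta,t}^2\Big)^{1/2}\Big).
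\end{align*}
Minkowski's inequality, Lemma \ref{lem:bet} and $|D_j|\le2^j$ give
\begin{align*}
\Big(\E\sum_{t=1}^T\mathrm{err}_t^2\Big)^{1/2}&\le\sqrt T\Big(\epsilon+8\sum_{j=0}^J\epsilon_j\Big)+\sum_{j=0}^J2^{-j}\sqrt{12\cdot2^jH\epsilon_j^{-\tau}}\\
&\le\kappa_\tau\sqrt T\epsilon+\sqrt{12H\epsilon^{-\tau}}\sum_{j\ge0}2^{-j/4}.
\end{align*}
The theorem follows because $H\epsilon^{-\tau}=T\epsilon^2$.
\end{proof}

\section{Analysis of Algorithm 1}

\begin{lemma}\label{lem:affine}
The family of instances with affine losses has complexity $(\kappa d\ln(2T),2)$.
\end{lemma}

\begin{proof}
For fixed $z$ we can write $f(x,\xi)-z=\ip{Z}{(1,x)}$ on $X$, with a random $Z\in\R^{d+1}$ of norm at most $4$. Let $Z_1,\dots,Z_N$ be independent copies of $Z$. Symmetrization and the contraction inequality give
\begin{align*}
\E\sup_{x\in X}\Big|\frac1N\sum_{i=1}^N[\ip{Z_i}{(1,x)}]_+-S(x,z)\Big|\le\frac\kappa{\sqrt N}.
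\end{align*}
Hence some choice of $N=\lceil\kappa\epsilon^{-2}\rceil$ vectors has error at most $\epsilon/2$. Rounding them to an $\epsilon/4$-net of the ball of radius $4$ adds at most $\epsilon/2$. There are at most $(\kappa/\epsilon)^{(d+1)N}$ rounded choices, and $\epsilon\ge1/(2T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg1}]
Consider a family of complexity $(H,\tau)$ and let $\epsilon=(H/T)^{1/(\tau+2)}$. The function $h_t=\rho_t[F]$ belongs to $\mathcal H(X)$ by Lemma \ref{lem:convex}. By \eqref{eq:cvar}, it is given by the formula for $\hat h_t$ with $S$ in place of $\hat S_t$. Thus
\begin{align*}
|\hat h_t(x)-h_t(x)|\le\alpha_0^{-1}\sup_z|\hat S_t(x,z)-S(x,z)| .
\end{align*}
Apply Lemma \ref{lem:explore}(a) conditionally on $\rho_t$ and the past, average over $t$, and use Theorem \ref{thm:est}. With $\gamma=\alpha_0\sqrt{\Gamma_d}/\epsilon$ we get
\begin{align*}
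\E[\Reg]\le\frac1T+\frac{\Gamma_d}{4\gamma}+\frac{\gamma\kappa_\tau\epsilon^2}{\alpha_0^2}\le\frac{\kappa_\tau\sqrt{\Gamma_d}}{\alpha_0}\Big(\frac HT\Big)^{\frac1{\tau+2}}.
\end{align*}
The two claims follow from Lemmas \ref{lem:bronshtein} and \ref{lem:affine}, respectively.
\end{proof}

\section{Analysis of Algorithm 2}
We first show that a short list of points satisfies every preference.

\begin{lemma}\label{lem:menu}
For every instance and $\epsilon\in(0,1]$ there is a set of at most $(81k/\epsilon)^{(2k-1)/2}$ points of $K$ that contains an $\epsilon$-minimizer of $\ip{\theta(\rho)}{v(\cdot)}$ for every $\rho\in\mathcal C_k$.
\end{lemma}

\begin{proof}
The vectors $\theta=\theta(\rho)$ satisfy $\|\theta\|_1\le2$ and lie in the hyperplane $\sum_i\mu_i=1$. Let $Q$ be the orthogonal projection onto the parallel subspace, which has dimension $2k-1$. For each $\theta$ fix a minimizer $a_\theta\in K$ of $\ip\theta{v(\cdot)}$, and put $v_\theta=v(a_\theta)$ and $y_\theta=Q(\theta-v_\theta)$. Since $\ip{\theta'}{v_{\theta'}-v_\theta}\le0$ and $Q(\theta-\theta')=\theta-\theta'$,
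\begin{align*}
\ip\theta{v_{\theta'}-v_\theta}\le\ip{Q(\theta-\theta')}{Q(v_{\theta'}-v_\theta)}\le\tfrac14\|y_\theta-y_{\theta'}\|^2 .
\end{align*}
The last step is the inequality $4\ip u{u'}\le\|u+u'\|^2$. Choose a maximal $\sqrt\epsilon$-separated subset of the $y_\theta$ and keep the corresponding points $a_\theta$. By the display, these points have the required property. As $\|y_\theta\|\le4\sqrt k$, there are at most $(1+8\sqrt{k/\epsilon})^{2k-1}$ of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg2}]
Let $\epsilon=81k(n^5/T)^{2/(2k+3)}$. If $\epsilon>1$ the bound is trivial, since $\Reg\le1$. Otherwise let $M=\lfloor(T/n^5)^{(2k-1)/(2k+3)}\rfloor$, which is the size allowed by Lemma \ref{lem:menu}.

The value returned to \textsc{Experts} lies in $[0,1]$ and has conditional mean $h_t(x_t,z_t)$, where $h_t=\ip{\theta(\rho_t)}{v(\cdot)}$. The function $h_t$ is jointly convex, and it is $1$-Lipschitz in $x$ and in $z$ separately. So $h_t\in\mathcal H(K)$.

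Round the points of Lemma \ref{lem:menu} to points $a^j\in A$, repeating some if there are fewer than $M$. Let $\hat v^j$ be $v(a^j)$ rounded to the grid. The resulting menu $\pi$ depends only on the instance. The first rounding costs at most $2/T$, and the second changes each $\ip\theta{v(a^j)}$ by at most $2/T$. Hence $h_t(\pi_t)\le\min_Kh_t+\epsilon+6/T$ in every round. Also $\ln|\Pi|\le\kappa Mn\ln(2nT)$. By \eqref{eq:bilinear} and Lemma \ref{lem:explore}(b),
\begin{align*}
\alpha_0\E[\Reg]\le\frac1T\E\sum_{t=1}^T\big(h_t(x_t,z_t)-\min_Kh_t\big)\le\epsilon+\frac7T+\kappa\ln(2nT)\sqrt{\frac{n^5M}T}.
\end{align*}
The square root is at most $(n^5/T)^{2/(2k+3)}$.
\end{proof}

\section{Analysis of Algorithm 3}
Write $L=\ln(1/\alpha_0)\ge\ln2$.

\begin{lemma}\label{lem:profiles}
For $\epsilon\in(0,1]$, the profiles of $[0,1]$-valued random variables have an $\epsilon$-cover $\mathcal P$, consisting of $[0,1]$-valued functions, with $\ln|\mathcal P|\le\kappa\sqrt{L/\epsilon}$.
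\end{lemma}

\begin{proof}
For $s\in[0,L]$ let $c(s)=C_{e^{-s}}[Y]$, and for $s>0$ let $q(s)=VaR_{e^{-s}}[Y]$. Both functions are nondecreasing with values in $[0,1]$. By \eqref{eq:cvar}, $c$ is absolutely continuous and $c'=c-q$ almost everywhere. Thus
\begin{align*}
c(s)=c(0)+\int_0^sc-\int_0^sq .
\end{align*}
Both integrals are convex $1$-Lipschitz functions from $[0,L]$ to $[0,L]$. After rescaling both axes by $L$, Lemma \ref{lem:bronshtein} with $d=1$ covers them to accuracy $\epsilon/3$ with $\exp(\kappa\sqrt{L/\epsilon})$ functions. The constant $c(0)$ needs at most $4/\epsilon$ values. Combine the three covers and clip to $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}(a)]
Let $B=\lceil T^{2/5}\rceil$ and $\epsilon=\kappa L/\ln^2T$, with $\kappa$ so large that Lemma \ref{lem:profiles} gives $|\mathcal P|\le T^{1/20}$. We may assume that $\epsilon\le1$ and that $T$ exceeds a universal constant, since otherwise the bound is trivial. The first phase takes $|\mathcal P|B(B+1)\le\kappa T^{17/20}$ rounds.

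Let $\chi_x$ be the profile of $F(x)$ and $\hat\chi_x$ the empirical profile of a batch at $x$. We have $S(x,z)=\int_z^1P(F(x)>y)\,dy$, and each empirical tail probability has standard deviation at most $1/(2\sqrt B)$. So \eqref{eq:cvar} gives
\begin{align}\label{eq:batch}
\E\|\hat\chi_x-\chi_x\|_\infty\le\frac1{2\alpha_0\sqrt B}.
\end{align}
Define $h_\varphi(x)=\sup_\alpha(\chi_x(\alpha)-\varphi(\alpha))$ and $\tilde h_\varphi(x)=\E\sup_\alpha(\hat\chi_x(\alpha)-\varphi(\alpha))$. These differ by at most the right side of \eqref{eq:batch}. Lemma \ref{lem:convex}, applied to the empirical law of the $\xi$'s in a batch, shows that $\frac12+\frac12\tilde h_\varphi\in\mathcal H(X)$. By Lemma \ref{lem:explore}(b) and Jensen's inequality,
\begin{align*}
\E\big[h_\varphi(x_\varphi)-\min_Xh_\varphi\big]\le\frac{\kappa d^{5/2}\ln(2dT)+\alpha_0^{-1}}{\sqrt B}\le\kappa T^{-1/10}\ln T .
\end{align*}
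Let $E_1$ be the maximum over $\varphi$ of $h_\varphi(x_\varphi)-\min_Xh_\varphi$, and let $E_2$ be the largest error in the profile of a stored law. Bounding maxima by sums gives $\E[E_1+2E_2]\le\kappa T^{-1/20}\ln T$.

Consider a round of the second phase. Let $x^*$ minimize $\rho_t[F]$ and let $\varphi\in\mathcal P$ be within $\epsilon$ of $\chi_{x^*}$. Then $\min_Xh_\varphi\le\epsilon$, so at every level
\begin{align*}
\chi_{x_\varphi}\le\varphi+\epsilon+E_1\le\chi_{x^*}+2\epsilon+E_1 .
\end{align*}
It follows that $\rho_t[F](x_\varphi)\le\rho_t[F](x^*)+2\epsilon+E_1$. The action actually played is worse than $x_\varphi$ by at most $2E_2$. In total,
\begin{align*}
\E[\Reg]\le\kappa T^{-3/20}+2\epsilon+\kappa T^{-1/20}\ln T\le\kappa L/\ln^2T. &\qedhere
\end{align*}
\end{proof}

\section{Proofs of the Lower Bounds}
Both lower bounds come from one construction. Fix $m\le d$ and let $X=[-m^{-1/2},m^{-1/2}]^m$, placed in the first $m$ coordinates of $\R^d$.

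\subsection{Turning Risk Preferences into Tilts}
Let $\ell:[\alpha_0,1]\to\R$, and let $\Psi:[\alpha_0,1]\to\R^m$ be continuously differentiable. Call the pair $(\ell,\Psi)$ \emph{admissible} if $\Psi(\alpha_0)=0$, $\|\Psi'\|\le1$, and for each $x\in X$ the function $u\mapsto\ell(u)-\ip{\Psi'(u)}x$ is nonincreasing with values in $[0,\frac12]$.

Take an admissible pair, a number $\beta\in(0,\frac12]$ and a convex $1$-Lipschitz function $h:X\to[0,1]$. Let $\xi$ be uniform on $[0,1]$ and set
\begin{align*}
f(x,\xi)=\begin{cases}\frac12\big(1+V+\beta h(x)V(1-V)\big)&\text{if }\xi<\alpha_0,\text{ where }V=\xi/\alpha_0,\\[2pt]
\ell(\xi)-\ip{\Psi'(\xi)}x&\text{if }\xi\ge\alpha_0.\end{cases}
\end{align*}
Each $f(\cdot,\xi)$ is convex and $1$-Lipschitz, and the first branch takes values in $[\frac12,1]$. So this is an instance. For every $x$ and every $\alpha\ge\alpha_0$, the event $\{\xi<\alpha\}$ consists of the worst $\alpha$-fraction of outcomes. Integrating over it gives
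\begin{align*}
\alpha\,C_\alpha[F](x)=\frac{\alpha_0\beta}{12}h(x)-\ip{\Psi(\alpha)}x+\text{const},
\end{align*}
where the constant does not depend on $x$. Consequently
\begin{align}\label{eq:tilt}
\rho_\mu[F](x)=w_\mu\big(h(x)-\ip{\theta_\mu}x\big)+\text{const},
\end{align}
where
\begin{align*}
w_\mu:=\frac\beta{12}\int\frac{\alpha_0}\alpha\,\mu(d\alpha),\qquad\theta_\mu:=\frac1{w_\mu}\int\frac{\Psi(\alpha)}\alpha\,\mu(d\alpha).
\end{align*}

\begin{lemma}\label{lem:assouad}
Fix an admissible pair, $\beta\in(0,\frac12]$ and $r\in(0,\frac16]$. Suppose that $\mu_1,\dots,\mu_M$ satisfy $w_{\mu_j}\ge w$, and that the tilts $\theta_j=\theta_{\mu_j}$ lie in $\frac12X$ at mutual distances at least $6r$. Let the $\rho_t$ be independent and uniform on $\{\rho_{\mu_1},\dots,\rho_{\mu_M}\}$. If $M\ge432Tr^4$, then for every player there is an $h$ with $\E[\Reg]\ge wr^2/4$.
\end{lemma}

\begin{proof}
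Let $e=(1,\dots,1)/\sqrt m$, so that $\theta_j\pm re\in X$. For $\sigma\in\{\pm1\}^M$ define
\begin{align*}
h_\sigma(x)=\frac12\|x\|^2+\frac12\sum_{j=1}^M\big[4r^2-\|x-\theta_j-\sigma_jre\|^2\big]_+ .
\end{align*}
The $j$-th summand vanishes outside the open ball $B_j$ of radius $3r$ around $\theta_j$, and these balls are disjoint. Hence $h_\sigma$ is the maximum of $\frac12\|x\|^2$ and of $M$ affine functions with gradients $\theta_j+\sigma_jre$. It is convex and $1$-Lipschitz on $X$, with values in $[0,1]$.

\emph{A good action reveals a sign.} Let $G_j(x)=h_\sigma(x)-\ip{\theta_j}x+\frac12\|\theta_j\|^2$. With $y=x-\theta_j$,
\begin{align*}
G_j(x)\ge\frac12\|y\|^2+\frac12\big(4r^2-\|y-\sigma_jre\|^2\big)=\frac32r^2+\sigma_jr\ip ey ,
\end{align*}
whereas $G_j(\theta_j-\sigma_jre)=r^2/2$. When $\rho_t=\rho_{\mu_j}$, interpret $x_t$ as the guess $\sigma_j=-1$ if $\ip e{x_t-\theta_j}\ge0$, and as the guess $\sigma_j=1$ otherwise. By \eqref{eq:tilt}, a wrong guess has regret at least $wr^2$.

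\emph{An observation reveals little.} For $s\in[0,\frac12]$ and $V$ uniform on $[0,1]$, the variable $V+sV(1-V)$ has density
\begin{align*}
p_s(y)=\big((1+s)^2-4sy\big)^{-1/2}\in[\tfrac23,2],\qquad y\in[0,1].
\end{align*}
Since $|\partial_sp_s|=|1+s-2y|\,p_s^3\le12$, we have $\mathrm{KL}(p_s\|p_{s'})\le\chi^2(p_s\|p_{s'})\le216(s-s')^2$. Let $\sigma^j$ be $\sigma$ with the $j$-th sign reversed. The functions $\beta h_\sigma$ and $\beta h_{\sigma^j}$ agree outside $B_j$ and differ by at most $r^2$ inside it. By convexity of the divergence, the two laws of an observation at $x$ have divergence at most $216r^4\mathbf 1\{x\in B_j\}$.

\emph{Conclusion.} Fix $t$, and let $P_\sigma$ be the law of the history before round $t$, including the player's randomness. The chain rule and the disjointness of the $B_j$ give $\sum_j\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le216Tr^4$. By the inequalities of Pinsker and Jensen,
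\begin{align*}
\frac1M\sum_{j=1}^M\mathrm{TV}(P_\sigma,P_{\sigma^j})\le\sqrt{108Tr^4/M}\le\frac12 .
\end{align*}
Let $\sigma$ be uniform. The index announced in round $t$ is independent of $\sigma$ and of the history. Given that it equals $j$, the guess is wrong with probability at least $\frac12\E_\sigma[1-\mathrm{TV}(P_\sigma,P_{\sigma^j})]$. Averaging over $j$, the guess is wrong with probability at least $1/4$. Averaging over $t$ and choosing the worst $\sigma$ proves the lemma.
\end{proof}

\subsection{Fixed Dimension}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By decreasing $k$ we may assume that $k=\lceil(m+1)/2\rceil$. Take $\beta=\frac12$, $\ell(u)=\frac38-\frac u4$ and $\Psi_i(u)=\eta(u-\alpha_0)^i$ for $i=1,\dots,m$. Choose $\eta>0$ so small that $\|\Psi'\|\le\frac18$, $\|\Psi''\|\le\frac14$ and $24\eta/\alpha_0\le1/(2\sqrt m)$. The pair is then admissible.

Let $\nu$ be a probability measure on $[\alpha_0,1]$ with $k$ atoms, and let $\mu(d\alpha)$ be proportional to $\alpha\,\nu(d\alpha)$. Then $\rho_\mu\in\mathcal C_k$, $w_\mu\ge\alpha_0/24$, and
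\begin{align*}
\theta_\mu=\frac{24\eta}{\alpha_0}\Big(\int(\alpha-\alpha_0)^i\,\nu(d\alpha)\Big)_{i=1}^m\in\tfrac12X .
\end{align*}
We show that these tilts fill a ball. Consider the map $(\nu_l,a_l)_{l\le k}\mapsto(\sum_l\nu_la_l^i)_{i=0}^{2k-1}$, at positive weights summing to one and distinct nodes $a_l\in(0,1-\alpha_0)$. A linear relation among the rows of its Jacobian is a polynomial of degree at most $2k-1$ with a double root at each $a_l$, and so it is zero. The map is therefore open near this point. Fix the coordinate $i=0$ at $1$ and project onto $i=1,\dots,m$. This shows that the tilts include a ball of some radius $c_1>0$, depending only on $m$ and $\alpha_0$.

That ball contains $M\ge(c_1/(6r))^m$ points at mutual distances at least $6r$. For $r=c_2T^{-1/(m+4)}$ with $c_2\le1/6$ small enough, we have $M\ge432Tr^4$. Lemma \ref{lem:assouad} then gives regret at least $\alpha_0r^2/96$.
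\end{proof}

\subsection{High Dimension}
Here we give each coordinate of $x$ its own range of risk levels.

\begin{proof}[Proof of Theorem \ref{thm:high}(b)]
Let $m=\lceil8\ln T\rceil\le d$, $L=\ln(1/\alpha_0)$, $\delta=L/m\le1$ and $\eta=L/(12m^2)$. Let $\phi(t)=t^2(1-t)^2$ on $[0,1]$ and $\phi=0$ elsewhere. Put $\phi_i(s)=\phi(s/\delta-i+1)$ for $i=1,\dots,m$. In terms of $s=\ln(1/u)\in[0,L]$, define
\begin{align*}
\ell(u)=\frac18+\frac s{4L},\qquad\Psi_i(u)=\eta\sqrt m\,u\,\phi_i(s).
\end{align*}
Then $\Psi(\alpha_0)=\Psi(1)=0$ and $\Psi_i'(u)=\eta\sqrt m\,(\phi_i-\phi_i')(s)$. At each $u$ at most one coordinate of $\Psi'$ is nonzero. Moreover $|\phi_i-\phi_i'|\le1/\delta$, and $\phi_i-\phi_i'$ is $3/\delta^2$-Lipschitz.

For $x\in X$, the term $\ip{\Psi'(u)}x$ is thus at most $\eta/\delta=1/(12m)$ in absolute value. As a function of $s$ it has Lipschitz constant at most $3\eta/\delta^2=1/(4L)$. Hence $\ell(u)-\ip{\Psi'(u)}x$ lies in $[0,\frac12]$ and is nondecreasing in $s$, that is, nonincreasing in $u$. Since also $\|\Psi'\|\le1/(12\sqrt m)$, the pair is admissible.

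For $\omega\in\{0,1\}^m$, let $\mu_\omega$ put mass $\omega_i/(2m)$ on the level $e^{-(i-1/2)\delta}$ for each $i$. Split the remaining mass between the levels $\alpha_0$ and $1$ so that
\begin{align*}
\int\frac{\alpha_0}\alpha\,\mu_\omega(d\alpha)=\frac{1+\alpha_0}2 .
\end{align*}
This is possible because the remaining mass is at least $1/2$, and the integrand attains its extreme values $1$ and $\alpha_0$ at these two levels. The measure $\mu_\omega$ has at most $m+2\le k$ atoms. Take $\beta=3\eta/(2+2\alpha_0)\le\frac12$. Since $\phi(\frac12)=\frac1{16}$, we obtain
\begin{align*}
w_{\mu_\omega}=\frac\eta{16},\qquad\theta_{\mu_\omega}=\frac{\omega}{2\sqrt m}\in\tfrac12X .
\end{align*}
By the Gilbert--Varshamov bound there are $M\ge e^{m/8}\ge T$ vectors $\omega$ at mutual Hamming distances at least $m/4$. Their tilts are at least $1/4$ apart. With $r=1/24$ we have $432r^4\le1$, so Lemma \ref{lem:assouad} applies. It gives regret at least $\eta r^2/64$, which is at least a universal constant times $L/\ln^2T$.
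\end{proof}

\end{appendices}

\end{document}
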